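# Robust Consensus with a Rising One-Bit Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust consensus recursion, each node of a connected network stores one real number, broadcasts a nondecreasing function of it with peak amplitude $A$, and updates through a bounded, odd, sign-preserving receive function. We determine the least worst-case mean-square error that this recursion can reach in $T$ rounds, as $T\to\infty$, up to factors depending only on the graph. The measurements lie in a known interval. The channel noise has a positive, symmetric, unimodal density and needs no moments. If the transmit function is the same in every round and the noise has finite Fisher information $J$, the least error has order $\ln^2T/(JA^2T)$. If the transmit function may change with time, it has order $V/T$, where $V$ is the least variance of an unbiased estimate of one sign sent at amplitude $A$. For large $A$, $V$ is comparable to the probability that the noise exceeds $A$ in magnitude. This order is attained when each node broadcasts one bit, saying whether its state exceeds a common threshold that rises once through the measurement range. The scheme succeeds when its gain is above the maximal hitting time of the graph and fails when it is below.

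## I. Introduction

A wireless sensor network without a fusion center can average its measurements through repeated exchanges between neighbours. On noisy links, each exchange also perturbs the average being computed. For linear updates with step sizes $\alpha(t)$, Kar and Moura [1] showed that the accumulated variance is proportional to $\sum\alpha^2(t)$, while the bias decays exponentially in $\sum\alpha(t)$. Balancing the two over $T$ rounds leads to an error of order $\ln^2T/T$.

Dasarathan, Tepedelenlioğlu, Banavar and Spanias added a transmit nonlinearity $h$ to limit the peak power [2], and then a receive nonlinearity $f$ to suppress impulsive noise [3]. Their robust consensus (RC) algorithm converges to a random limit. They bound its asymptotic covariance about that limit from below in terms of the Fisher information of the noise. Receive nonlinearities have since been analysed for estimation from streaming observations [4], [5].

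Fluctuation about a random limit is not the same as error from the true average. Also, $h$ enters the covariance formula of [3] only through its slope at one point. We therefore ask how close to the true average the RC recursion can get in $T$ rounds, and whether it helps to move $h$ while the algorithm runs.

We assume measurements in a known interval and noise with a positive, symmetric, unimodal density. The graph, the noise and the peak amplitude $A$ are fixed while $T\to\infty$. There are three results.

1. With a fixed monotone $h$ and finite Fisher information $J$, the optimal error is $\ln^2T/(JA^2T)$ up to graph factors. This holds even if $h$ is discontinuous and tailored to $T$, and $f$ changes in every round (Theorem 1).
2. A step function $h$ that slides once across the measurement range gives error $O(1/T)$ if its gain exceeds the maximal hitting time of the graph. Below that gain, the error does not tend to zero (Theorem 2).
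3. Over all time-varying monotone $h$ and bounded, odd, sign-preserving $f$, the optimal error is $V/T$ up to graph factors, for an explicit channel constant $V$. For weak signals and finite $J$, the bounds also match in the network size on line and ring graphs (Theorem 3).

The graph factors do not match in general. The lower bounds concern the RC recursion only. Protocols with more memory can use routing [6] or coding [7], and are not subject to them.

Among earlier one-bit schemes, the finite-time protocols of [8], [9] use the sign of the difference of two states, which a node cannot compute from its own state. Zhu and Chen [10] use a common fixed threshold, which reveals on which side of it the average lies. Dithered quantization [11], [12] amounts to drawing thresholds at random. Corollary 1 shows that under Cauchy, Laplace and similar noise, common thresholds drawn i.i.d. cannot remove the factor $\ln^2T$. The order in which the thresholds are used thus matters. To our knowledge, the rising threshold and these lower bounds are new.

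Section II collects facts about graphs, and Section III describes the sensing and channel models. Section IV states and proves the results. Section V evaluates the constants, and Section VI concludes.

### Notations and Conventions

Vectors and matrices are boldface. The Euclidean and spectral norms are written $\|\cdot\|$. The all-ones vector is $\mathbf 1$, the $k$th unit vector is $\mathbf e_k$, and $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^{\rm T}/N$. We put $Q(\mathbf x)=\|\boldsymbol\Pi\mathbf x\|^2$ and ${\rm osc}(\mathbf x)=\max_ix_i-\min_ix_i$. The entrywise positive and negative parts of $\mathbf y$ are $\mathbf y^+,\mathbf y^-\ge\mathbf 0$.

Constants $C$, and those implicit in $O(\cdot)$, do not depend on $t$, $T$ or the measurements. In lower bounds they do not depend on the nonlinearities either.

## II. Review of Network Graph Theory

Consider a connected simple undirected graph with $N\ge2$ nodes and $m$ edges. Node $i$ has neighbour set $\mathbb N_i$ and degree $d_i\le d_{\max}$. Let $\mathbf D={\rm diag}[d_1,\dots,d_N]$. If $\mathbf B$ is the incidence matrix of any orientation, the Laplacian is $\mathbf L=\mathbf B\mathbf B^{\rm T}$. Its least positive eigenvalue is $\lambda_2$, its pseudoinverse is $\mathbf L^\dagger$, and $\|\mathbf L\|\le N$. Cauchy–Schwarz along a path gives
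$${\rm osc}(\mathbf u)^2\le N\,\mathbf u^{\rm T}\mathbf L\mathbf u. \tag{1}$$

Let $H_{ik}$ be the mean time to reach $k$ from $i$ for the random walk that crosses each incident edge at rate one. The *maximal hitting time* is $H=\max_{i,k}H_{ik}$. First-step analysis shows that $\mathbf H_k=(H_{ik})_i$ satisfies
$$\mathbf L\mathbf H_k=\mathbf 1-N\mathbf e_k,\qquad\text{so that}\qquad H_{ik}=N(L^\dagger_{kk}-L^\dagger_{ik}). \tag{2}$$
Averaging over $i$ gives $L^\dagger_{kk}\le H/N$, and hence
$${\rm tr}(\mathbf L^\dagger\mathbf D)\le 2mH/N. \tag{3}$$
The lower bounds use two electrical quantities,
$$\mathcal E=\max_{\mathbf x\in[0,1]^N}\mathbf x^{\rm T}\mathbf L^\dagger\mathbf x,\qquad \omega=\max_{\mathbf x\in[0,1]^N}{\rm osc}(\mathbf L^\dagger\mathbf x).$$

## III. Sensing and Channel Model

### A. Sensing Model

The measurements lie in a known interval, which we rescale to $[0,1]$. They form the initial state $\mathbf X(0)=\mathbf x\in[0,1]^N$. Every node seeks their average $\bar x=\mathbf 1^{\rm T}\mathbf x/N$.

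### B. Channel Model

In round $t$, node $i$ receives from each neighbour $j$ the value
$$y_{ij}(t)=h_t(x_j(t))+n_{ij}(t),\qquad |h_t|\le A. \tag{4}$$
The noise has a density $p$ that is even, positive, and nonincreasing on $(0,\infty)$. This covers the Gaussian, Laplace and all symmetric stable laws. Write $p_a(y)=p(y-a)$. The statement $J<\infty$ means that $p$ is absolutely continuous and $J=\int (p')^2/p$ is finite.

A *receiver* is a bounded measurable odd function $f$ with $f\ge0$ on $[0,\infty)$. It need not be monotone. Put
$$g(a)={\rm E}f(a+n),\qquad \sigma^2(a)={\rm var}\,f(a+n).$$
Both functions are continuous, $g$ is odd and $\sigma^2$ is even. By unimodality, $g(a)=\int_0^\infty f\,(p_a-p_{-a})\ge0$ for $a\ge0$.

For $a>0$ define
$$\delta(a)=\frac12\int\frac{(p_a-p_{-a})^2}{p_a+p_{-a}},\qquad V(a)=\frac{1-\delta(a)}{\delta(a)}. \tag{5}$$
Write $V=V(A)$ and $q=\Pr[|n|>A]$. The quantity $\delta$ is Le Cam's divergence [13]. Parts (a) and (b) below are standard in substance, and (b) is a two-point bound of Chapman–Robbins type [14].

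**Lemma 1.**

(a) *The function $\delta$ is nondecreasing with values in $(0,1)$, and $q\le1-\delta(A)\le2q$. If $J<\infty$, then $\delta(a)\le Ja^2$, and $\delta(a)\sim Ja^2$ as $a\to0$.*

(b) *For every receiver and $|a-b|\le2s$,*
$$(g(a)-g(b))^2\le2\,[\sigma^2(a)+\sigma^2(b)]/V(s).$$
*In particular, $g(a)^2\le\sigma^2(a)/V(s)$ for $|a|\le s$.*

(c) *Some receiver has $g(2A)=1$ and $\sigma^2(0)+\sigma^2(2A)\le6V$.*

*Proof.* (a) We have $1-\delta(a)=\int\phi(p_a,p_{-a})$, where
$$\phi(u,v)=\frac{2uv}{u+v}=\int_0^u\!\!\int_0^v\frac{4st}{(s+t)^3}\,dt\,ds.$$
Thus $1-\delta(a)$ is a positive mixture of the lengths of the sets $\{p_a>s\}\cap\{p_{-a}>t\}$. Each set is the intersection of intervals centred at $a$ and $-a$, so its length does not increase with $a$.

Positivity of $p$ gives $\delta<1$, and $p_a\ne p_{-a}$ gives $\delta>0$. The bounds in $q$ follow from $\min\le\phi\le2\min$ and $\int\min(p_A,p_{-A})=q$. Finally,
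$$\delta(a)\le\int(\sqrt{p_a}-\sqrt{p_{-a}})^2\le4a^2\int((\sqrt p)')^2=Ja^2,$$
and Fatou's lemma gives $\liminf_{a\to0}\delta(a)/a^2\ge J$.

(b) Let $k=(g(a)+g(b))/2$ and $\gamma=(g(a)-g(b))/2=\frac12\int(f-k)(p_a-p_b)$. By Cauchy–Schwarz and (a),
$$\gamma^2\le\delta(s)\int(f-k)^2\,\frac{p_a+p_b}2=\delta(s)\Big[\frac{\sigma^2(a)+\sigma^2(b)}2+\gamma^2\Big].$$
Rearranging gives the first claim, and $b=-a$ gives the second.

(c) Define
$$p_{\rm o}=\frac{p_{2A}-p_{-2A}}2,\quad p_{\rm e}=\frac{p_{2A}+p_{-2A}}2,\quad I=\int\frac{p_{\rm o}^2}{p+p_{\rm e}},\quad f=\frac1I\,\frac{p_{\rm o}}{p+p_{\rm e}}.$$
This is a receiver with $g(2A)=1$ and $\sigma^2(0)+\sigma^2(2A)=(1-I)/I$. For $y>A$ we have $p_{2A}\ge p\ge p_{-2A}$, so
$$I\ge\frac12\int_A^\infty\frac{(p_{2A}-p)^2}{p_{2A}+p}=\frac{\delta(A)}2.$$

Let $Z$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Its conditional mean given $2AZ+n=y$ is $If(y)$, so its minimum mean-square error is $(1-I)/2$. Rounding $y/2A$ to the nearest of $-1,0,1$ has mean-square error at most $3q/2$. Hence $1-I\le3q\le3(1-\delta(A))$, and (c) follows. ∎

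The bound $g(A)^2\le\sigma^2(A)/V$ is an equality for $f=(p_A-p_{-A})/(p_A+p_{-A})$. So $V$ is the least variance of an unbiased estimate of an equiprobable sign sent at amplitude $A$.

## IV. Robust Consensus with a Moving Transmit Nonlinearity

### A. The RC Recursion over a Finite Horizon

We absorb the step size into the receiver and consider, for $0\le t<T$,
$$x_i(t+1)=x_i(t)-\sum_{j\in\mathbb N_i}f_t\big(h_t(x_i(t))-y_{ij}(t)\big). \tag{6}$$
The algorithm of [3] has $f_t=\alpha(t)f$ and $h_t=h$.

**Assumptions**

**(A1) Graph:** The graph is as in Section II.

**(A2) Receive nonlinearities:** Each $f_t$ is a receiver.

**(A3) Transmit nonlinearities:** Each $h_t:\mathbb R\to[-A,A]$ is nondecreasing.

**(A4) Noise:** The $n_{ij}(t)$ are independent over ordered pairs and rounds, with a density $p$ as in Section III.

A *design* is a sequence $(f_t,h_t)_{t<T}$. It may depend on $T$, the graph, the channel and a shared random seed independent of the noise. It may not depend on the measurements. Its error at $\mathbf x$ is
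$$r(\mathbf x)=N^{-1}{\rm E}\|\mathbf X(T)-\bar x\mathbf 1\|^2.$$
Let $R_T$ be the infimum of $\sup_{\mathbf x\in[0,1]^N}r(\mathbf x)$ over all designs. Let $R_T^{\rm fix}$ be the infimum over deterministic designs in which $h_t$ does not depend on $t$.

Let $g_t$ and $\sigma_t^2$ belong to $f_t$. For an edge $e=(i,j)$ put $\Delta_e(t)=h_t(x_i(t))-h_t(x_j(t))$, and let $S_t=\sum_e\sigma_t^2(\Delta_e(t))$. Then (6) becomes
$$\mathbf X(t+1)=\mathbf X(t)-\boldsymbol\mu_t+\boldsymbol\nu_t,\qquad\boldsymbol\mu_t=\mathbf B\,\big(g_t(\Delta_e(t))\big)_e. \tag{7}$$
Given the past and the seed, $\boldsymbol\nu_t$ has independent centred entries with total variance $2S_t$. By (A2) and (A3),
$$\mathbf 1^{\rm T}\boldsymbol\mu_t=0,\qquad\mathbf X(t)^{\rm T}\boldsymbol\mu_t\ge0. \tag{8}$$
As in [1], [3], the network average is therefore a martingale, and
$$r(\mathbf x)=\frac2{N^2}\sum_t{\rm E}S_t+\frac1N{\rm E}Q(\mathbf X(T)). \tag{9}$$
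Lemma 1(b) gives $\|\boldsymbol\mu_t\|^2\le NS_t/V(2A)$. Hence every design satisfies
$$\sum_t{\rm E}\|\mathbf X(t+1)-\mathbf X(t)\|^2\le C\,r(\mathbf x). \tag{10}$$

### B. Mean Square Error with a Fixed Transmit Nonlinearity

**Theorem 1.** *Let (A1)–(A4) hold and $J<\infty$. Then*
$$\frac1{288N^2d_{\max}}\le\liminf_{T\to\infty}\frac{JA^2T}{\ln^2T}R_T^{\rm fix}\le\limsup_{T\to\infty}\frac{JA^2T}{\ln^2T}R_T^{\rm fix}\le\frac m{8N^2\lambda_2^2}. \tag{11}$$

*Proof of the lower bound.* We use the one-dimensional Hardy–Littlewood inequality [15, Ch. I]. For a finite measure $\nu$, it says that the union of all intervals $U$ with $\nu(U)>\Lambda|U|$ has length at most $2\nu(\mathbb R)/\Lambda$.

Take $\nu=dh$ and $\Lambda=6A$. The union has length at most $2/3$, so some $u\in[\frac18,\frac78]$ satisfies
$$|h(x)-h(u)|\le\Lambda|x-u|\quad\text{for all }x.$$
Start from $\mathbf x=u\mathbf 1+(\mathbf e_1-\mathbf e_2)/8$ and put $\mathbf z(t)=\mathbf X(t)-u\mathbf 1$. Let $\epsilon=\ln^3T/T$. We may assume $r(\mathbf x)\le\epsilon$.

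By Lemma 1(a), there is $K>0$ with $1/V(a)\le Ja^2(1+Ka^2)$ for $0<a\le2A$. Put $\rho=1/(2K\Lambda^2)$. Since $|\Delta_e|\le\Lambda(|z_i|+|z_j|)\le\sqrt2\Lambda\|\mathbf z\|$, Lemma 1(b) gives
$$|g_t(\Delta_e)|\le\Lambda\sqrt J\,(|z_i|+|z_j|)\sqrt{1+\|\mathbf z\|^2/\rho}\;\sigma_t(\Delta_e).$$

For $T$ so large that $\epsilon<\rho$, consider
$$\Phi(\mathbf z)=\ln(\|\mathbf z\|^2+\epsilon)-\ln(\|\mathbf z\|^2+\rho).$$
Its Hessian has norm at most $4/\epsilon$. Its gradient is $\mathbf z$ times a positive number not exceeding $2\|\mathbf z\|^{-2}(1+\|\mathbf z\|^2/\rho)^{-1}$. Thus
$$\nabla\Phi^{\rm T}\boldsymbol\mu_t\le\frac{2\Lambda\sqrt J}{\|\mathbf z\|^2}\sum_e(|z_i|+|z_j|)^2\sigma_t(\Delta_e)\le4\Lambda\sqrt{Jd_{\max}S_t},$$
where we used $\sum_e(|z_i|+|z_j|)^4\le4d_{\max}\|\mathbf z\|^4$. At $\mathbf z=\mathbf 0$ the final bound is trivial.

Sum Taylor's inequality over $t$. By (10), the second-order terms total at most $Cr(\mathbf x)/\epsilon\le C$. By Cauchy–Schwarz and (9),
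$${\rm E}\Phi(\mathbf z(T))\ge-C-24A\sqrt{Jd_{\max}TN^2r(\mathbf x)/2}.$$
Jensen's inequality gives ${\rm E}\Phi(\mathbf z(T))\le\ln((N+1)\epsilon/\rho)=-(1-o(1))\ln T$. Comparing the two proves the lower bound.

*Proof of the upper bound.* We carry out the balance suggested by [1]. Fix $\eta>0$. Let $h$ be continuous and strictly increasing, with $|h|\le A$ and slope $s=2A/(1+3\eta)$ on $[-\eta,1+\eta]$.

Let $f$ be the score $-p'/p$ clipped at a large level. Then $g$ is continuously differentiable, and $g'(0)^2/\sigma^2(0)\to J$ as the level grows. Also $g(a)>0$ for $a>0$, because $f(p_a-p_{-a})>0$ on the non-null set $\{y>a/2:p'(y)<0\}$. Fix $0<\kappa<sg'(0)$, and take $f_t=\alpha f$ with $\alpha=\ln T/(2\kappa\lambda_2T)$.

Let $\mathcal K$ be the compact set of states with average in $[-\eta/2,1+\eta/2]$ and $Q\le N$. On $\mathcal K$, the continuous function $\sum_e(x_i-x_j)g(h(x_i)-h(x_j))$ is at least $\kappa\lambda_2Q$ for small $Q$, and is positive whenever $Q>0$. It is therefore at least $\kappa\lambda_2Q/(1+K'Q)$ for some $K'>0$. For $W=Qe^{K'Q}$ and $\mathbf X(t)\in\mathcal K$, Taylor's formula yields
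$${\rm E}[W(\mathbf X(t+1))\mid\mathbf X(t)]\le(1-2\alpha\kappa\lambda_2)W(\mathbf X(t))+C\alpha^2.$$

Inside $\mathcal K$, both $Q$ and the average have increments $O(\alpha)$. The drift of $Q$ is at most $C\alpha^2$, and initially $Q\le N/4$. By Azuma's inequality, the state leaves $\mathcal K$ with probability at most $C\exp(-T/(C\ln^2T))$. All states are $O(\ln T)$, so this event is negligible. Therefore
$${\rm E}Q(\mathbf X(t))=O(T^{-t/T}+\alpha).$$

The second term of (9) is thus $O(\ln T/T)$. The time average of ${\rm E}Q$ tends to zero, so continuity of $\sigma^2$ shows that the first term is $(1+o(1))\,2mN^{-2}T\alpha^2\sigma^2(0)$. Now let $\kappa\uparrow sg'(0)$, $\eta\downarrow0$ and the clipping level tend to infinity. ∎

**Corollary 1.** *Suppose in addition that $p_a\le Kp$ for some $K$ and all $|a|\le4A$, as for Cauchy or Laplace noise. Every design with deterministic $f_t$ and i.i.d. random $h_t$ has worst-case error at least $\ln^2T/(CT)$ for large $T$.*

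*Proof.* Let $\underline\sigma_t$ be the minimum of $\sigma_t$ on $[-2A,2A]$. On that interval $\sigma_t^2\le K\underline\sigma_t^2$, so $|g_t(\Delta)|\le C|\Delta|\underline\sigma_t$. By monotonicity,
$${\rm E}\big[|\Delta_e(t)|\,\big|\,\mathbf X(t)\big]=|\bar h(x_i(t))-\bar h(x_j(t))|,\qquad \bar h={\rm E}h_t.$$
Choose $u$ for $\bar h$ in the proof of the lower bound. The conditional mean of $\nabla\Phi^{\rm T}\boldsymbol\mu_t$ is then at most $C\underline\sigma_t$. Since $m\underline\sigma_t^2\le S_t$, the remaining steps are unchanged. ∎

### C. Convergence of the Rising-Threshold Algorithm

Fix a range $\ell>1$, a gain $c>0$ and a receiver $f$ with $g(2A)=1$. The *rising-threshold algorithm* is (6) with
$$b_t=\frac{\ell t}T,\qquad h_t(x)=\begin{cases}A,&x>b_t,\\-A,&x\le b_t,\end{cases}\qquad f_t=\alpha f,\qquad\alpha=\frac{c\ell}T. \tag{12}$$
Let $w_i(t)$ be the indicator of $x_i(t)>b_t$, and put $\sigma_*^2=\max\{\sigma^2(0),\sigma^2(2A)\}$. Then
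$$\mathbf X(t+1)=\mathbf X(t)-\alpha\mathbf L\mathbf w(t)+\alpha\boldsymbol\xi(t). \tag{13}$$
The $\boldsymbol\xi(t)$ are bounded martingale differences with conditional covariance at most $\sigma_*^2\mathbf D$.

The idea is that a node overtaken by the threshold draws mass from its neighbours above the threshold, and so rises with it. If no node is left behind, then no state is below $\bar x$ when the threshold reaches $\bar x$. All states must then equal $\bar x$. Afterwards all nodes send the same bit, and the drift vanishes.

To prove that no node is left behind, we use the potential
$$\Psi(\mathbf y)=\max\{-2\mathbf u^{\rm T}\mathbf y-\mathbf u^{\rm T}\mathbf L\mathbf u:\ \mathbf u\ge\mathbf 0,\ \min_iu_i=0\}. \tag{14}$$
The maximum is attained, by (1). When $\mathbf 1^{\rm T}\mathbf y\ge0$, this is the obstacle problem for the odometer of a divisible sandpile, as studied by Levine and Peres [16]. We prove the properties that we need.

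**Lemma 2.** *For every $\mathbf y$,*
$$N^{-3}\|\mathbf y^-\|_1^2\le\Psi(\mathbf y)\le N\|\mathbf y^-\|_1^2.$$
*Suppose $\mathbf 1^{\rm T}\mathbf y\ge0$. Let $\mathbf u$ be a maximizer in (14), and let $w_i$ be the indicator of $y_i>0$. Then:*

(a) *$\|\mathbf u\|_\infty^2\le N\Psi(\mathbf y)$;*

(b) *$\Psi(\mathbf y+\mathbf v)\le\Psi(\mathbf y)-2\mathbf u^{\rm T}\mathbf v+N\|\mathbf v\|_1^2$ for all $\mathbf v$;*

(c) *$\mathbf u^{\rm T}\mathbf L\mathbf w=-\|\mathbf y^-\|_1$ and $\mathbf 1^{\rm T}\mathbf u\le H\|\mathbf y^-\|_1$.*

*Proof.* Testing multiples of $\mathbf e_i$ gives $\Psi\ge(y_i^-)^2/d_i$, which implies the lower bound. By (1), the objective is at most $2\|\mathbf u\|_\infty\|\mathbf y^-\|_1-\|\mathbf u\|_\infty^2/N$, which implies the upper bound.

Now let $\mathbf 1^{\rm T}\mathbf y\ge0$. Subtracting its least entry from a nonnegative vector does not decrease the objective. So $\mathbf u$ is a maximizer over the whole nonnegative orthant, and the optimality conditions are
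$$\mathbf z:=\mathbf y+\mathbf L\mathbf u\ge\mathbf 0,\qquad u_iz_i=0\ \text{ for all }i.$$

(a) These conditions give $\Psi(\mathbf y)=\mathbf u^{\rm T}\mathbf L\mathbf u$. Apply (1).

(b) Let $\mathbf u'$ be a maximizer for $\mathbf y+\mathbf v$, and put $\mathbf a=\mathbf u'-\mathbf u$. Expanding gives
$$\Psi(\mathbf y+\mathbf v)=\Psi(\mathbf y)-2\mathbf u^{\rm T}\mathbf v-2\mathbf a^{\rm T}\mathbf z-2\mathbf a^{\rm T}\mathbf v-\mathbf a^{\rm T}\mathbf L\mathbf a.$$
Here $\mathbf a^{\rm T}\mathbf z=\mathbf u'^{\rm T}\mathbf z\ge0$. Both maximizers have a zero entry, so $\mathbf a$ has a nonnegative entry and a nonpositive entry. By (1), $\mathbf a^{\rm T}\mathbf L\mathbf a\ge\|\mathbf a\|_\infty^2/N$. The last two terms therefore total at most $N\|\mathbf v\|_1^2$.

(c) If $u_i>0$, then $(\mathbf L\mathbf u)_i=-y_i$. If $u_i=0$, then $-y_i\le(\mathbf L\mathbf u)_i\le0$. In both cases, $(\mathbf L\mathbf u)_i=y_i^-$ when $y_i\le0$, and $(\mathbf L\mathbf u)_i\le0$ when $y_i>0$. Hence
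$$\mathbf u^{\rm T}\mathbf L\mathbf w=-(\mathbf 1-\mathbf w)^{\rm T}\mathbf L\mathbf u=-\|\mathbf y^-\|_1.$$
Choose $k$ with $u_k=0$. By (2), $\mathbf 1^{\rm T}\mathbf u=\mathbf H_k^{\rm T}\mathbf L\mathbf u\le H\|(\mathbf L\mathbf u)^+\|_1=H\|\mathbf y^-\|_1$. ∎

**Theorem 2.** *Let (A1) and (A4) hold, and consider (12) with $\ell$, $c$ and $f$ fixed.*

(a) *If $c>H$, then, uniformly in $\mathbf x\in[0,1]^N$,*
$$r(\mathbf x)\le\frac{2m}N\,\frac{c^2\ell^2\sigma_*^2}T+O(T^{-3/2}).$$

(b) *If $c<H$, then $\liminf_{T\to\infty}r(\mathbf e_k)>0$ for some node $k$.*

*Proof.* Write ${\rm E}_t$ for expectation given the history up to $\mathbf X(t)$.

(a) *Before the threshold passes the average.* Put $\mathbf Y(t)=\mathbf X(t)-b_t\mathbf 1$ and $\Psi_t=\Psi(\mathbf Y(t))$, so that $\Psi_0=0$. Let $\tau$ be the first $t$ with $\mathbf 1^{\rm T}\mathbf Y(t)<0$, capped at $T$. The increment of $\mathbf Y$ is
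$$\mathbf v=-\alpha\,(c^{-1}\mathbf 1+\mathbf L\mathbf w-\boldsymbol\xi).$$
For $t<\tau$, Lemma 2 gives $0\le\Psi_{t+1}\le\Psi_t+\zeta$, where $\zeta=-2\mathbf u^{\rm T}\mathbf v+N\|\mathbf v\|_1^2$. It also gives $|\zeta|\le C(\alpha\sqrt{\Psi_t}+\alpha^2)$ and
$${\rm E}_t\zeta\le-2\alpha(1-H/c)\|\mathbf Y(t)^-\|_1+C\alpha^2\le-\gamma\alpha\sqrt{\Psi_t}+C\alpha^2,$$
where $\gamma=2(1-H/c)/\sqrt N>0$. Squaring,
$${\rm E}_t\Psi_{t+1}^2-\Psi_t^2\le-2\gamma\alpha\Psi_t^{3/2}+C\alpha^2\Psi_t+C\alpha^4\le C'\alpha^4.$$
The last step holds because $-2\gamma s^{3/2}+Cs$ is bounded above for $s=\Psi_t/\alpha^2\ge0$. Summing over $t$ gives ${\rm E}\Psi_\tau^2=O(T^{-3})$.

If $\mathbf 1^{\rm T}\mathbf Y(\tau)<0$, then
$$Q(\mathbf X(\tau))\le\|\mathbf Y(\tau)\|_1^2\le4\|\mathbf Y(\tau)^-\|_1^2\le4N^3\Psi_\tau.$$
Otherwise the network average at time $T$ is at least $\ell>1$. By Azuma's inequality, this has probability at most $e^{-T/C}$. The states are bounded, since $T\alpha=c\ell$. Hence ${\rm E}Q(\mathbf X(\tau))^2=O(T^{-3})$, and so ${\rm E}Q(\mathbf X(\tau))=O(T^{-3/2})$.

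*After the threshold passes the average.* Write $Q_t=Q(\mathbf X(t))$. By (8) and (13),
$$Q_{t+1}\le Q_t+2\alpha\mathbf X(t)^{\rm T}\boldsymbol\Pi\boldsymbol\xi(t)+C\alpha^2.$$
Thus ${\rm E}_tQ_{t+1}\le Q_t+C\alpha^2$ and ${\rm E}_tQ_{t+1}^2\le Q_t^2+C\alpha^2Q_t+C\alpha^4$. Sum these from $\tau$ onwards, and apply Azuma's inequality to the average. This gives
$${\rm E}\|\mathbf X(\max\{t,\tau\})-\bar x\mathbf 1\|^4=O(T^{-2}). \tag{15}$$

If $\mathbf L\mathbf w(t)\ne\mathbf 0$, then $b_t$ lies between two states, so $|b_t-\bar x|\le\|\mathbf X(t)-\bar x\mathbf 1\|$. The expected number of such rounds with $t\ge\tau$ is therefore at most
$$\sum_t\min\{1,\,CT^{-2}(b_t-\bar x)^{-4}\}=O(\sqrt T).$$

Let $F(\mathbf x)=\mathbf x^{\rm T}\mathbf P\mathbf x$, where $\mathbf P$ is $\boldsymbol\Pi$ or $\mathbf L^\dagger$. In both cases, $\mathbf X^{\rm T}\mathbf P\mathbf L\mathbf w$ is a nonnegative combination of the terms $(x_i-x_j)(w_i-w_j)\ge0$. Hence
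$${\rm E}_tF(\mathbf X(t+1))\le F(\mathbf X(t))+\alpha^2\sigma_*^2\,{\rm tr}(\mathbf P\mathbf D)+C\alpha^2\,1_{\{\mathbf L\mathbf w(t)\ne\mathbf 0\}}.$$
Summing from $\tau$ gives
$${\rm E}\,\mathbf X(T)^{\rm T}\mathbf P\mathbf X(T)\le T\alpha^2\sigma_*^2\,{\rm tr}(\mathbf P\mathbf D)+O(T^{-3/2}). \tag{16}$$
Part (a) now follows from (9), since $S_t\le m\alpha^2\sigma_*^2$ and ${\rm tr}(\boldsymbol\Pi\mathbf D)=2m(1-1/N)$.

(b) Choose $i,k$ with $H_{ik}=H$. Start from $\mathbf e_k$, and suppose that $r(\mathbf e_k)\to0$ along a subsequence. The vector $\mathbf a=\alpha\sum_t{\rm E}\mathbf w(t)\ge\mathbf 0$ satisfies
$$\mathbf L\mathbf a=\mathbf e_k-{\rm E}\mathbf X(T)\to\boldsymbol\Pi\mathbf e_k.$$
By (2), $a_k\ge a_k-a_i\to H/N$.

Let $t^*$ be the last round with $w_k(t^*)=1$. It exists because $w_k(0)=1$. In all later rounds node $k$ has nonnegative drift, so
$$x_k(T)\ge b_{t^*}-\alpha d_k-2\max_{t\le T}\Big|\alpha\sum_{s<t}\xi_k(s)\Big|.$$
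By Doob's inequality, the last term has mean $O(T^{-1/2})$. Hence ${\rm E}b_{t^*}\le1/N+o(1)$, and
$$a_k\le\alpha\,{\rm E}(t^*+1)=c\,{\rm E}b_{t^*}+\alpha\le c/N+o(1).$$
This forces $c\ge H$. ∎

The step sizes in (12) sum to the constant $c\ell$, yet the error tends to zero. The nodes need to know only an upper bound on $H$, and not the graph itself.

### D. Minimax Mean Square Error of the RC Recursion

With the receiver of Lemma 1(c), Theorem 2 already gives $\limsup TR_T\le12mH^2V/N$, using no shared randomness. We now improve the graph factor by order $N$, and show that the dependence on $T$ and on the channel is optimal.

**Theorem 3.** *Under (A1)–(A4),*
$$\frac{\mathcal E}{5N^2}\,V\le\liminf_{T\to\infty}TR_T\le\limsup_{T\to\infty}TR_T\le\frac{65\,mH^2}{N^2}\,V. \tag{17}$$
*If $J<\infty$, there is $A_0>0$, depending on $p$ and the graph, such that for $A\le A_0$ also*
$$\liminf_{T\to\infty}TR_T\ge\frac{m\omega^2}{4N^2}\,V. \tag{18}$$

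*Proof of the upper bound.* Run (12) with $c>H$ and the receiver of Lemma 1(c). Then run $T$ more rounds with the same $f_t$, using common thresholds drawn i.i.d. uniformly from $[(1-\ell)/2,(1+\ell)/2]$. The argument for (15) after time $\tau$ did not use the threshold values, so (15) holds up to time $2T$.

Let $\chi$ clip each coordinate to this interval, and put $\mathbf G=\mathbf I-(c/T)\mathbf L$. In the second stage,
$$\mathbf X(t+1)=\mathbf G\mathbf X(t)+\alpha\boldsymbol\xi(t)-\alpha\mathbf L\big(\mathbf w(t)-{\rm E}_t\mathbf w(t)\big)+\frac cT\mathbf L\big(\mathbf X(t)-\chi(\mathbf X(t))\big),$$
where ${\rm E}_t$ also averages over the new threshold. For large $T$ we have $\mathbf 0\preceq\mathbf G\preceq\mathbf I$.

The last two terms are negligible. The third is a martingale difference, and ${\rm E}\|\mathbf L\mathbf w\|^2\le C\,{\rm E}\,{\rm osc}(\mathbf X)=O(T^{-1/2})$. Its total contribution to $\mathbf X(2T)$ thus has mean square $O(T^{-3/2})$.

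For the fourth, $\|\mathbf X-\chi(\mathbf X)\|$ is at most $\|\mathbf X-\bar x\mathbf 1\|$, and it vanishes unless the latter exceeds $(\ell-1)/2$. So it is at most $C\|\mathbf X-\bar x\mathbf 1\|^2$. By (15), the total contribution has mean square $O(T^{-2})$.

For each eigenvalue $\lambda>0$ of $\mathbf L$,
$$(1-c\lambda/T)^{2T}\le\frac1{2ec\lambda},\qquad\sum_{k\ge0}(1-c\lambda/T)^{2k}=\frac{(1+o(1))\,T}{2c\lambda}.$$
The terms $\boldsymbol\xi(t)$ are orthogonal to each other and to $\mathbf X(T)$. Using (16) with $\mathbf P=\mathbf L^\dagger$, and then (3), we get
$${\rm E}Q(\mathbf X(2T))\le\Big(\frac1{2e}+\frac12\Big)\frac{T\alpha^2\sigma_*^2}c\,{\rm tr}(\mathbf L^\dagger\mathbf D)+o(T^{-1})\le\frac{1.4\,m}N\,T\alpha^2\sigma_*^2+o(T^{-1}).$$
By (9) at horizon $2T$,
$$2T\,r(\mathbf x)\le10.8\,mN^{-2}c^2\ell^2\sigma_*^2+o(1).$$
Use $\sigma_*^2\le6V$, and let $c\downarrow H$ and $\ell\downarrow1$. An odd horizon is handled by adding a round with $f_t=0$.

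*Proof of the lower bound in (17).* It suffices to consider a sequence of designs with worst-case errors $R=O(1/T)$. Let $\mathbf x^*$ attain $\mathcal E$, and put
$$r_1=r(\mathbf x^*),\qquad r_2=\int_0^1r(u\mathbf 1)\,du.$$
By fixing a suitable value of the seed, we may assume that the design is deterministic and that $0.4r_1+0.6r_2\le R$. Let $a_t$ minimize $\sigma_t^2$ on $[0,A]$.

First start from $U\mathbf 1$, with $U$ uniform on $[0,1]$. By (8) and (10), ${\rm E}\|\mathbf X(t)-U\mathbf 1\|^2\le Cr_2$ for every $t$. By (A3), for $\eta>0$,
$${\rm E}[h_t(U+\eta)-h_t(U-\eta)]\le4A\eta.$$
So the probability that some edge has $|\Delta_e(t)|>A$ is at most $4\eta+Cr_2/\eta^2$. For $\eta=T^{-1/3}$ this is $o(1)$, uniformly in $t$. Then (9) gives
$$m\sum_t\sigma_t^2(a_t)\le(1+o(1))\,N^2r_2/2. \tag{19}$$

Now start from $\mathbf x^*$. For $|\Delta|\le2A$, Lemma 1(b) gives
$$g_t(\Delta)^2\le2\big(g_t(|\Delta|)-g_t(a_t)\big)^2+2g_t(a_t)^2\le\frac{4\sigma_t^2(\Delta)+6\sigma_t^2(a_t)}V.$$
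Let $\theta_e=\sum_t{\rm E}g_t(\Delta_e(t))$ be the mean total flow on edge $e$. By Cauchy–Schwarz, (9) and (19),
$$\|\boldsymbol\theta\|^2\le(1+o(1))\frac{TN^2}{2V}(4r_1+6r_2)\le(5+o(1))\frac{N^2TR}V.$$
On the other hand, $\mathbf B\boldsymbol\theta=\mathbf x^*-{\rm E}\mathbf X(T)\to\boldsymbol\Pi\mathbf x^*$. Since $\mathbf B^{\rm T}\mathbf L^\dagger\mathbf B$ is an orthogonal projection (Thomson's principle),
$$\|\boldsymbol\theta\|^2\ge(\mathbf B\boldsymbol\theta)^{\rm T}\mathbf L^\dagger\mathbf B\boldsymbol\theta\to\mathcal E.$$
This proves (17).

*Proof of (18).* We first show that for small $A$ every receiver has a nearly linear mean response. Put $\psi_a=\sqrt{p_a}$. For $a\in[0,A]$ and $|\Delta|\le2A$,
$$p_\Delta-p_a+(\Delta-a)p_a'=(\psi_\Delta+\psi_a)\,\varphi,$$
where
$$\varphi=\big[\psi_\Delta-\psi_a+(\Delta-a)\psi_a'\big]-(\Delta-a)\psi_a'\,\frac{\psi_\Delta-\psi_a}{\psi_\Delta+\psi_a}.$$
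Both parts of $\varphi$ have $L^2$ norm $o(A)$ as $A\to0$, uniformly in $a$ and $\Delta$. For the first, this holds because $(\sqrt p)'\in L^2$. For the second, it follows from dominated convergence.

Integrate the identity against $f-g(a)$. By Lemma 1(b), for small $A$ the $L^2$ norm of $(f-g(a))(\psi_\Delta+\psi_a)$ is at most $2(\sigma(a)+\sigma(\Delta))$. Subtracting the results for $\Delta$ and $-\Delta$ gives
$$|g(\Delta)-\Delta g'(a)|\le A\,\varepsilon(A)\,(\sigma(a)+\sigma(\Delta)), \tag{20}$$
where $\varepsilon(A)\to0$ and $\varepsilon$ depends only on $p$. Cauchy–Schwarz also gives $|g'(a)|\le\sqrt J\,\sigma(a)$.

Now let $\mathbf x^*$ attain $\omega$, and fix the seed as before. By (20),
$$\mathbf x^*-{\rm E}\mathbf X(T)=\mathbf L\mathbf v+\mathbf s,\qquad\mathbf v=\sum_tg_t'(a_t)\,{\rm E}h_t(\mathbf X(t)),$$
with $h_t$ applied entrywise. By (9) and (19), $\|\mathbf s\|\le C_0A\varepsilon(A)\sqrt{TR}$ for large $T$, where $C_0$ depends only on the graph. By (19) and $r_2\le5R/3$,
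$${\rm osc}(\mathbf v)\le2A\sqrt J\sum_t\sigma_t(a_t)\le(1+o(1))\,A\sqrt{\frac{10JN^2TR}{3m}}.$$
Apply $\mathbf L^\dagger$ and take oscillations. This yields
$$\omega\le\Big(\sqrt{\tfrac{10JN^2}{3m}}+C_1\varepsilon(A)\Big)A\sqrt{TR}+o(1),$$
where $C_1$ depends only on the graph. By Lemma 1(a), $JA^2V\to1$ as $A\to0$. Since $3/10>1/4$, (18) follows. ∎

## V. Examples

We evaluate the constants analytically; no simulations are reported.

By Lemma 1(a), $V\sim1/(JA^2)$ as $A\to0$ when $J<\infty$. For weak signals, moving the transmit function therefore removes the factor $\ln^2T$ and leaves the dependence on the channel unchanged.

For strong signals, the same lemma gives $q\le V\le4q$ whenever $q\le1/4$. The error is then governed by the probability that an impulse exceeds the peak amplitude. Table I compares the two channel constants. The Cauchy entry is exact, since in that case $1-\delta(A)=\int dy/[\pi(1+A^2+y^2)]=(1+A^2)^{-1/2}$.

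**Table I. Channel constants at unit noise scale (orders as $A\to\infty$, taken after $T\to\infty$)**

| Noise | $1/(JA^2)$, multiplying $\ln^2T/T$ | $V$, multiplying $1/T$ |
|---|---|---|
| Gaussian | $A^{-2}$ | $\Theta(A^{-1}e^{-A^2/2})$ |
| Laplace | $A^{-2}$ | $\Theta(e^{-A})$ |
| Symmetric stable, index $\beta<2$ | $\Theta(A^{-2})$ | $\Theta(A^{-\beta})$ |
| Cauchy | $2A^{-2}$ | $1/(\sqrt{1+A^2}-1)$ |

Table II lists the graph factors. On the line and the ring, the indicator of a contiguous half of the nodes gives $\omega$ of order $N^2$. So for $J<\infty$ and small $A$, the minimax error on these graphs is asymptotically within absolute constant factors of $N^3/(JA^2T)$. On the star and the fully connected graph, a gap of order $N^2$ remains between our bounds.

**Table II. Hitting times and orders in $N$ of the graph factors**

| Graph | $H$ | Upper bound in (11) | Upper bound in (17) | Lower bound in (17) | Lower bound (18) |
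|---|---|---|---|---|---|
| Line | $N(N-1)/2$ | $N^3$ | $N^3$ | $N$ | $N^3$ |
| Ring | $\lfloor N^2/4\rfloor/2$ | $N^3$ | $N^3$ | $N$ | $N^3$ |
| Star | $N$ | $N^{-1}$ | $N$ | $N^{-1}$ | $N^{-1}$ |
| Fully connected | $1$ | $N^{-2}$ | $1$ | $N^{-2}$ | $N^{-2}$ |

## VI. Conclusions

For bounded measurements and noise with a positive, symmetric, unimodal density, we found the large-$T$ minimax error of the peak-limited RC recursion up to graph factors. With a fixed transmit function and finite Fisher information, it is $\ln^2T/(JA^2T)$. With a moving transmit function it is $V/T$, and one pass of a one-bit threshold attains this order. The critical gain of that pass is the maximal hitting time of the graph. The exact dependence of the minimax error on a general graph remains open.
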